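# GRPO and KL Annealing in Many-Armed Bayesian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) trains a softmax policy by gradient steps on group-normalized rewards and a KL penalty. It keeps no record of uncertainty. Overman and Bayati (2026) suggested that an abundance of near-optimal completions may explain why such updates work, and supported this with a regret bound for a different algorithm, a softmax of empirical means.

We analyze the GRPO update itself in their model, and find that the regret exponent is set by the KL coefficient. Take $m=\Theta(\sqrt T)$ Bernoulli arms, a prior with a linear upper tail, and the best constant step size below $\log^{-4}T$. The Bayes regret is $T^{5/6+o(1)}$ when the coefficient is zero. It is $T^{3/4+o(1)}$ for the best constant coefficient, with the KL gradient computed exactly. When the coefficient decays like $1/t$, it is $\tilde O(\sqrt T)$, which is optimal up to logarithms.

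The lower bounds come from a race among the many good arms, which sampling noise decides. The upper bound extends to completions with any fixed number $H$ of steps and a single outcome reward. There, the softmax of empirical means over sampled completions has regret $\Omega(T^{H/(H+1)})$.

## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), a language model proposes several solutions to a problem and a program marks each as right or wrong. GRPO (Shao et al., 2024) then moves the logits toward the solutions that beat the group average, while a KL penalty pulls them toward a reference policy. Nothing in this update measures how well a solution has been tested. Some large-scale recipes also drop the penalty (Yu et al., 2025).

Overman and Bayati (2026) offer an explanation for why this can succeed. If good solutions are plentiful, a learner can afford to discard many of them by mistake. They prove that annealed softmax greedy (ASG), which samples from a softmax of empirical means, has near-optimal Bayes regret in a many-armed bandit. They stress that the link to GRPO is an analogy, and they leave multi-step problems open. We ask whether GRPO itself benefits from abundance.

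### 1.1 From a softmax of means to a softmax of logits

The two algorithms treat a lucky arm differently. Under ASG, extra pulls make its score more accurate. Under GRPO, extra pulls of an above-average arm raise its logit, which brings still more pulls. With many good arms, one of them is very lucky, and it can take over the policy before the best arms do.

Both this effect and its remedy are visible in the inverse weights $e^{-\theta_i}$. Their drift is affine in the arm's mean reward, and their noise is additive. The KL term of GRPO discounts the past at a rate proportional to its coefficient. A large coefficient erases early noise but keeps the policy spread over poor arms. A decaying coefficient erases the noise while the policy is still poor, and relaxes as failures, and hence noise, become rare.

### 1.2 Main results and contributions

The table gives the Bayes regret under a linear upper tail, with tuned hyperparameters and up to factors $T^{o(1)}$.

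| KL coefficient | $T^{1/3}\le m\le T$ | $m=\Theta(\sqrt T)$ |
|---|---|---|
| zero | $m^{1/3}T^{2/3}$ | $T^{5/6}$ |
| constant | $\sqrt{mT}$ | $T^{3/4}$ |
| annealed | at most $m+\sqrt T$ | $T^{1/2}$ |

1. *The rate for constant hyperparameters.* For every step size up to $\log^{-4}T$ and every constant KL coefficient in $[0,1]$, we determine the Bayes regret up to $T^{o(1)}$ (Theorem 5.2). For a nonzero coefficient, this result uses the exact KL gradient. The best rate is $\sqrt{mT}$, which standard bandit algorithms attain on *every* instance. So this form of GRPO gains nothing from abundance.

2. *Optimal Bayes regret under annealing.* If the coefficient decreases slowly enough, the suboptimality of the policy stays within a constant multiple of it in every round (Theorem 5.3). This holds for the published update, including its standard-deviation normalization and its sampled KL term. It gives the optimal Bayes regret exponent for every tail index (Corollary 5.4).

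3. *Multi-step completions.* The annealed guarantee holds when a completion has $H$ steps and only its final outcome is verified. The exponent does not depend on $H$.

### 1.3 Paper organization

Section 2 covers earlier work. Sections 3 and 4 define the model and the update. Section 5 states the results, and Section 6 discusses their scope. All proofs are in Appendix A.

## 2 Related Work

**Many-armed bandits and free exploration.** Berry et al. (1997) obtained the $\sqrt T$ rate for infinitely many Bernoulli arms with uniform means. Bayati et al. (2020) showed that greedy attains it up to logarithms, and Overman and Bayati (2026) did the same for ASG. Those two proofs find arms whose empirical means never leave the top of the range. GRPO has no empirical means, and we use a different argument. Our multi-step rewards have the product form of rank-one bandits (Katariya et al., 2017).

**Softmax policy gradient and its limitations.** Mei et al. (2023) and Baudry et al. (2025) study the unregularized gradient bandit. Lattimore (2026b) proves regret $\tilde O(m/\alpha)$ for step sizes $\alpha$ of order at most the squared minimum gap divided by the maximum gap. In our regime that bound is of order $m^3$, which exceeds $T$.

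The closest negative result is by Lattimore (2026a). In a diffusion approximation, he constructs an instance where noise picks the winner between two nearly tied arms. Both of his papers use the conservation of the sum of the logits, and use $e^{-\theta_i}$ to bound logits from below. We build on these observations. Our lower bound is in discrete time, holds for typical instances, allows a KL term, and has a matching upper bound.

**RLVR, GRPO, and log barriers.** For binary rewards, group normalization rescales the mean policy gradient (Mroueh, 2025; Davis and Recht, 2025). The KL term of GRPO has the mean gradient of $\mathrm{KL}(\pi_{\rm ref}\|\pi)$ (Vojnovic and Yun, 2025), which is a log barrier when the reference is uniform.

Log-barrier policy gradient is analyzed by Agarwal et al. (2021), with a decaying coefficient by Zhang et al. (2021), and in bandits by Cesani et al. (2026). The unconditional sample complexity in the last paper is $O(m^{11/2}\Delta^{-2}\varepsilon^{-5})$, where $\Delta$ is the smallest gap between arms. These bounds are vacuous at $m=\Theta(\sqrt T)$, and even a minimax-optimal bound would give only $T^{3/4}$ there. The policies in our proof resemble inverse gap weighting (Abe and Long, 1999), and our use of small variance recalls the small-loss bound for log-barrier mirror descent (Foster et al., 2016).

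## 3 Problem Setup

### 3.1 Many-armed bandit with multi-step completions

A completion is a sequence $a=(a_1,\dots,a_H)\in[m]^H$. Option $i$ at step $h$ works with unknown probability $\mu_{h,i}$. A completion is accepted when all its steps work, so its reward is Bernoulli with mean
$$\mu(a)=\prod_{h=1}^H\mu_{h,a_h}.$$
The learner sees only this reward. In each of $T$ rounds it submits a group of $G\ge2$ completions, whose rewards are conditionally independent. The case $H=1$ is the bandit of Overman and Bayati (2026), and we then call the options arms. We assume $m\le T$.

### 3.2 Prior regularity

The means $\mu_{h,i}$ are independent draws from a prior $\Gamma$.

**Definition 3.1.** The prior is *$\beta$-regular* if there are $c_0,C_0>0$ with $c_0\varepsilon^\beta\le\Gamma([1-\varepsilon,1])\le C_0\varepsilon^\beta$ for all $\varepsilon\in(0,1]$.

Requiring this only for small $\varepsilon$ gives the same class of priors.

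### 3.3 Bayes regret

Let $\mu_*=\max_a\mu(a)$ and $u_*=1-\mu_*$. If $a_t^1,\dots,a_t^G$ are the completions of round $t$, set
$$\mathrm{BR}_{T,m}=\mathbb E\sum_{t=1}^T\frac1G\sum_{g=1}^G\big(\mu_*-\mu(a_t^g)\big).$$
For a policy $\pi_t$, write $\rho_t=\mu_*-\mathbb E_{a\sim\pi_t}\mu(a)$. When the group is sampled from $\pi_t$, we have $\mathrm{BR}_{T,m}=\mathbb E\sum_t\rho_t$.

**Asymptotic notation.** We write $L=\log T$ and take $T$ sufficiently large. Positive constants $c,C$ may change between lines. They depend only on $G$, $H$ and $\Gamma$, or on $G$, $H$ and $\mu_0$ in Theorem 5.3. The notation $\tilde O$ omits powers of $L$.

## 4 Algorithms

### 4.1 The GRPO update

Each step has its own logit vector, and the reference policy is uniform. We take one gradient step per group. The importance ratios in the objective of Shao et al. (2024) then equal one, and clipping is inactive. The constant length normalization is absorbed into the step size.

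**Algorithm 1 (GRPO).** The inputs are a step size $\alpha>0$ and KL coefficients $\kappa_t\in[0,1]$. Set $\theta_{h,1}=0\in\mathbb R^m$ for all $h$. In round $t$:

1. Let $p_{h,t}=\mathrm{softmax}(\theta_{h,t})$. Draw $a^1,\dots,a^G$ independently from $\pi_t=\bigotimes_hp_{h,t}$, and observe rewards $R_1,\dots,R_G$ with average $\bar R$.
2. Set $\hat A_g=(R_g-\bar R)/\sqrt{\bar R(1-\bar R)}$, with $0/0=0$.
3. For each $h$, with $e_i$ the $i$-th unit vector, set
$$\theta_{h,t+1}=\theta_{h,t}+\frac\alpha G\sum_{g=1}^G\Big[\hat A_g+\kappa_t\Big(\frac{1/m}{p_{h,t}(a_h^g)}-1\Big)\Big]\big(e_{a_h^g}-p_{h,t}\big).$$

### 4.2 Sampled and exact KL gradients

We call this the *sampled-KL* version. The *exact-KL* version replaces the part of the update proportional to $\kappa_t$ by its conditional mean, $\alpha\kappa_t(\mathbf 1/m-p_{h,t})$. Rewards are sampled in both versions, and the two coincide when $\kappa_t=0$.

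## 5 Main Results

The benchmark is a standard lower bound, whose argument goes back to Berry et al. (1997). For $H=1$ and $\beta=1$, ASG matches it up to logarithms at $m=\Theta(\sqrt T)$ (Overman and Bayati, 2026).

**Proposition 5.1 (Benchmark).** If $\Gamma$ is $\beta$-regular and $m\ge CT^{\beta/(\beta+1)}$, every algorithm has $\mathrm{BR}_{T,m}\ge cT^{\beta/(\beta+1)}$.

### 5.1 A constant KL coefficient does not exploit abundance

With constant hyperparameters there are three costs. Leaving the uniform policy costs $m/\alpha$, and the penalty costs $\kappa$ per round. In addition, the policy first settles on arms that are suboptimal by about $\sqrt\alpha$. The penalty needs about $m/(\alpha\kappa)$ rounds to undo that choice.

**Theorem 5.2 (Bayes regret with constant hyperparameters).** Let $H=1$, let $\Gamma$ be $1$-regular, and let $T^{1/3}\le m\le T$. Run the exact-KL version with $0<\alpha\le L^{-4}$ and $\kappa_t\equiv\kappa\in[0,1]$. Define
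$$T_0=\min\Big\{T,\frac m{\alpha\kappa}\Big\},\qquad\mathcal R=\min\Big\{T,\ \frac m\alpha+\kappa T+\sqrt\alpha\,T_0\Big\},$$
where $T_0=T$ if $\kappa=0$. For every $\gamma>0$, and all $T$ above a threshold depending only on $\gamma$, $G$ and $\Gamma$,
$$T^{-\gamma}\,\mathcal R\ \le\ \mathrm{BR}_{T,m}\ \le\ CL^{3/2}\,\mathcal R.$$

For $\kappa=0$, minimizing $m/\alpha+\sqrt\alpha\,T$ gives $m^{1/3}T^{2/3}$. When $T_0<T$, the last two terms sum to at least $\sqrt{mT}$. That order is attained, up to logarithms, at $\alpha=L^{-4}$ and $\kappa=\sqrt{m/T}$. This gives the first two rows of the table.

### 5.2 Annealing attains the optimal rate

The next theorem concerns a fixed instance. It allows $1/\kappa_t$ to grow linearly, at a speed of order $\alpha/m$.

**Theorem 5.3 (The policy tracks the KL coefficient).** Fix $G$, $H$ and $\mu_0\in(0,1]$. There are $c_1\in(0,1)$ and $C<\infty$ with the following property. Suppose that $\frac1m\sum_i\mu_{h,i}\ge\mu_0$ for every $h$, that $\kappa_1=1$, and that
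$$0\le\frac1{\kappa_{t+1}}-\frac1{\kappa_t}\le\frac{c_1\alpha}m,\qquad\alpha\le\frac{c_1}L,\qquad\alpha u_*\le\frac{c_1\kappa_T}L.\tag{1}$$
Then for either version of Algorithm 1, with probability at least $1-T^{-2}$,
$$\rho_t\le C\kappa_t\quad\text{for all }t\le T.$$

**Corollary 5.4 (Bayes regret under annealing).** Let $\Gamma$ be $\beta$-regular and $L^2\le m\le T$. Take $\mu_0$ to be half the mean of $\Gamma$, and set
$$\kappa_t=\frac1{1+c_1\alpha(t-1)/m},\qquad\alpha_0=c\min\Big\{\frac1L,\ \sqrt{\frac m{LT(L/m)^{1/\beta}}}\Big\}.$$
For every $\alpha\le\alpha_0$, both versions satisfy $\mathrm{BR}_{T,m}\le CmL/\alpha$. In particular, at $\alpha=\alpha_0$:

- If $\beta=1$, then $\mathrm{BR}_{T,m}\le C(m+\sqrt T)\log^2T$.
- If $m=\Theta(T^{\beta/(\beta+1)})$, then $\mathrm{BR}_{T,m}=\tilde O(T^{\beta/(\beta+1)})$.

For $\beta=1$ and $m=\Theta(\sqrt T)$, the step size $\alpha=L^{-4}$ also gives $\tilde O(\sqrt T)$. The separation from Theorem 5.2 is therefore due to the KL schedule alone.

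**Remark 5.5 (Beyond selection from the reference policy).** Let $\beta=1$, $H\ge2$ and $m=\Theta(\sqrt T)$. A completion drawn from the reference has $\mu(a)\ge1-\varepsilon$ with probability at most $(C_0\varepsilon)^H$. So with probability at least $1/2$, all of $k$ such draws have failure probability at least $ck^{-1/H}$.

Greedy or ASG run on these $k$ completions therefore has Bayes regret $\Omega(T^{H/(H+1)})$. For $k\ge T^{H/(H+1)}$ the initialization costs this much, and for smaller $k$ the quality of the list does. By Theorem 5.3, the final policy of annealed GRPO fails with probability $\tilde O(T^{-1/2})$. Drawing a single completion that good from the reference takes $T^{H/2-o(1)}$ samples.

## 6 Discussion

Abundance does make GRPO near-optimal in this model, provided the KL coefficient is annealed. With a zero or constant coefficient and small steps, abundance is the source of the difficulty. The many arms that are almost as good as the best supply the lucky competitor that displaces them.

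The results have limits. Theorem 5.2 does not cover step sizes above $\log^{-4}T$, time-varying step sizes, or the sampled KL term with a nonzero constant coefficient. Throughout, the reference is uniform, the optimizer is plain stochastic gradient ascent, and the logits depend on the step but not on the prefix. The constants can grow exponentially in $H$, as does the waiting time for a first success. Nonuniform references and prefix-dependent logits are the natural next cases. In both, the KL term discounts different logits at different rates, and Lemma A.2 no longer applies as stated.

## Appendix A: Proofs

Unless stated otherwise, we condition on the means. Let $\mathbb E_t$ denote expectation given the history before round $t$. We fix a step $h$ and suppress it, and we suppress $t$ when it is clear. Let $*$ index a best option at this step, and put
$$\Delta_i=\max_j\mu_j-\mu_i,\qquad r_t=\sum_ip_{i,t}\Delta_i.$$
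The symbols $\mu_*$ and $u_*$ still refer to the best whole completion. We have $\rho_t\le\sum_hr_{h,t}$, with equality when $H=1$.

### A.1 Inverse weights are affine in the gaps

Define
$$\Lambda_t=\exp\Big(\frac\alpha m\sum_{s<t}\kappa_s\Big),\quad X_{i,t}=\Lambda_te^{-\theta_{i,t}},\quad z_t=\Big(\sum_i\frac1{X_{i,t}}\Big)^{-1},\quad w_t=\alpha z_t.$$
Then $p_iX_i=z$, and $mz$ is the harmonic mean of the $X_i$. The logits always sum to zero, so $\Lambda$ is their geometric mean. Also
$$X_{i,t+1}=X_{i,t}e^{-\xi_{i,t}},\qquad\xi_{i,t}=\theta_{i,t+1}-\theta_{i,t}-\alpha\kappa_t/m.$$
Write $\ell_i=\kappa/(mp_i)$. Let $P_t=\prod_{h'\ne h}\sum_jp_{h',t}(j)\mu_{h',j}$ be the probability that all other steps work.

**Lemma A.1 (One round).** There is $\omega_t\in[P_t,2\sqrt G]$, determined before round $t$ and independent of $i$, such that
$$\mathbb E_t\xi_i=\alpha p_i\big(\omega_t(r_t-\Delta_i)-\kappa_t\big).\tag{2}$$
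Suppose the KL gradient is exact, or that $\ell_j\le C(\kappa_t+\Delta_j)$ for all $j$. Then
$$|\xi_i|\le C\alpha,\qquad\mathbb E_t\xi_i^2\le C\alpha^2p_i(\Delta_i+u_*+\rho_t+\kappa_t).\tag{3}$$

*Proof.* The advantages sum to zero, so
$$\xi_i=\frac\alpha G\sum_g\hat A_g\mathbf 1\{a^g_h=i\}+\xi_i'.$$
In the exact version $\xi_i'=-\alpha\kappa p_i$. In the sampled version,
$$\xi_i'=\frac\alpha G\sum_g(\ell_{a_h^g}-\kappa)\big(\mathbf 1\{a_h^g=i\}-p_i\big)-\alpha p_i\ell_i.$$
Since $\sum_jp_j\ell_j=\kappa$, this also has mean $-\alpha\kappa p_i$. Under the hypothesis on $\ell$, it is $O(\alpha)$ and its second moment is at most
$$C\alpha^2\Big[p_i(\ell_i+\kappa)^2+p_i^2\sum_jp_j(\ell_j+\kappa)^2\Big]\le C\alpha^2p_i(\Delta_i+\kappa).$$

Suppose $k$ of the other group members succeed. Changing $R_1$ from $0$ to $1$ raises $\hat A_1$ by
$$\sqrt{\frac{G-k-1}{k+1}}+\sqrt{\frac k{G-k}}\ \in[1,2\sqrt G].$$
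Let $\phi$ be the conditional mean of this quantity. Then $\mathbb E_t[\hat A_1\mid a_h^1=i]$ is affine in $\mu_i$ with slope $\omega_t=\phi P_t$. Its average under $p$ is $\mathbb E_t\hat A_1=0$. This proves (2).

Finally, $|\hat A_1|\le\sqrt G$, and $\hat A_1=0$ unless some group member fails. Given $a_h^1=i$, that event has probability at most $\Delta_i+G(u_*+\rho_t)$. This proves (3). ∎

**Lemma A.2 (Decomposition).** Let
$$K_t=1+\sum_{s<t}w_s\kappa_s,\qquad S_t=\sum_{s<t}w_s\omega_s,\qquad Q_t=\sum_{s<t}w_s\omega_sr_s.$$
Then $0\le Q_t\le S_t$ and
$$X_{i,t}=K_t-Q_t+S_t\Delta_i+N_{i,t},\qquad N_{i,t}=M_{i,t}+D_{i,t},\tag{4}$$
where
$$M_{i,t}=\sum_{s<t}(X_{i,s+1}-\mathbb E_sX_{i,s+1}),\qquad D_{i,t}=\sum_{s<t}X_{i,s}\,\mathbb E_s\big[e^{-\xi_{i,s}}-1+\xi_{i,s}\big].$$

*Proof.* By (2) and $\alpha p_iX_i=w$, we have $-X_i\mathbb E_t\xi_i=w(\kappa-\omega r+\omega\Delta_i)$. Sum over rounds, starting from $X_{i,1}=1$. ∎

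### A.2 Controlling the noise

Put $B_{i,t}=K_t+S_t(\Delta_i+d)$. We take $d=u_*$ for Theorem 5.2, where $H=1$, and $d=0$ for Theorem 5.3. In both cases $1\le B_i\le K+S$. The process $B_i$ is nondecreasing, and $B_{i,t+1}$ is known before round $t$.

**Lemma A.3 (Noise bound).** Let $\alpha\le b\le1/L$ and let $\tau$ be a stopping time. Suppose that for all $i$ and $t<\tau$,
$$X_{i,t}\le2B_{i,t},\qquad|\xi_{i,t}|\le C_1\alpha,\qquad\sum_{s\le t}X_{i,s}\mathbb E_s\xi_{i,s}^2\le C_1bB_{i,t+1}.$$
Then, with probability at least $1-T^{-3}$, for all $i$ and $t\le\tau\wedge T$,
$$0\le D_{i,t}\le C_1bB_{i,t},\qquad|N_{i,t}|\le C_2\sqrt{bL}\,B_{i,t}.$$
Here $C_2$ depends only on $C_1$.

*Proof.* For $|\xi|\le1$ we have $0\le e^{-\xi}-1+\xi\le\xi^2$ and $|e^{-\xi}-1|\le2|\xi|$. The first inequality bounds $D$.

Fix an integer $k\ge0$, and keep only the increments of $M_i$ with $t<\tau$ and $B_{i,t+1}\le2^k$. They are bounded by $J=Cb2^k$, and their conditional variances sum to at most $V=Cb4^k$. Freedman's (1975) inequality bounds the probability that such a martingale ever exceeds $x$ in absolute value by $2\exp(-x^2/(2V+2Jx/3))$. For $x=C\sqrt{bL}\,2^k$ this is at most $T^{-6}$.

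Before $\tau$, we have $B_{i,t+1}-B_{i,t}\le Cw_t\le C\alpha X_{i,t}\le B_{i,t}$. So only $k\le T$ is needed. Take a union bound over $i$ and $k$, and at time $t$ use the smallest $k$ with $B_{i,t}\le2^k$. ∎

Call round $t$ *$\delta$-accurate* if $|N_{i,t}|\le\delta B_{i,t}$ for all $i$.

**Lemma A.4 (Consequences of accuracy).** In a $\delta$-accurate round with $\delta\le1/5$:

1. $X_i\le2B_i$ and $Q\le2B_i$.
2. $S\Delta_i\le2X_i+4\delta(K+Sd)$.
3. If $S\le K/4$, then $K/2\le X_i\le3K/2$.
4. $\sum_ip_i\mu_i\ge\frac1m\sum_i\mu_i-6\sqrt\delta$.

*Proof.* Part 1 follows from (4), $Q\ge0$ and $X_*>0$. For part 2, note that
$$X_i\ge X_i-X_*\ge(1-\delta)S\Delta_i-2\delta(K+Sd).$$
Part 3 follows from $|X_i-K|\le S+\delta(K+S)$.

If $S\le\sqrt\delta K$, the last bound gives $|X_i-K|\le3\sqrt\delta K$. Then $p_i\ge(1-6\sqrt\delta)/m$, which gives part 4. Otherwise, average (4) under $p$ and under the uniform distribution, and subtract. The harmonic mean is at most the arithmetic mean, so
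$$S\Big(r-\frac1m\sum_i\Delta_i\Big)\le mz-\frac1m\sum_iX_i+2\delta(K+S)\le4\sqrt\delta\,S.\qquad∎$$

### A.3 Constant coefficient: start-up and bias

In Sections A.3–A.5 we work under the hypotheses of Theorem 5.2. Thus $H=1$, $\rho_t=r_t$ and $1\le\omega_t\le2\sqrt G$.

By Chernoff bounds at dyadic values of $\varepsilon$, with prior probability at least $1-1/T$,
$$u_*\le CL/m,\qquad cm\varepsilon\le\#\{i:\Delta_i\le\varepsilon\}\le Cm\varepsilon\quad\text{for all }\varepsilon\in[L^2/m,1].\tag{5}$$
Fix such an instance. The upper count implies $\frac1m\sum_i\Delta_i\ge c$.

Let $\delta=C_3\sqrt{\alpha L}$, which is below $1/5$ for large $T$. Let $\tau$ be the first round that is not $\delta$-accurate. For $t<\tau$, (3) and Lemma A.4(1) give
$$\sum_{s\le t}X_{i,s}\mathbb E_s\xi_{i,s}^2\le C\alpha(B_{i,t+1}+Q_{t+1})\le C\alpha B_{i,t+1},$$
where we used $Q_{t+1}-Q_t\le C\alpha X_{i,t}$. These constants do not depend on $C_3$. Apply Lemma A.3 with $b=\alpha$ and take $C_3=C_2$. With probability at least $1-T^{-3}$, all rounds up to $T$ are $\delta$-accurate. Call this event $\mathcal A$.

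Put $B=K+S$. Since $1\le K\le1+\kappa S$, we have $1+S\le B\le1+2S$. In accurate rounds,
$$mz\le\Lambda\le\max_iX_i\le2B.\tag{6}$$
Call a round *early* if $S\le1/4$. In accurate early rounds, $X_i\ge1/2$ and $B\le3/2$. In all other rounds, $B\le6S$.

**Lemma A.5.** On $\mathcal A$,
$$c\min\Big\{T,\frac m\alpha+\kappa T\Big\}\le\sum_{t\le T}r_t\le C\Big(\frac{mL}\alpha+\kappa T+\delta T_0+\delta Tu_*\Big).$$

*Proof.* We claim that in every accurate round,
$$c\,\frac{mz}B\le r\le C\,\frac{mz}B+C\delta\big(\kappa+\Lambda^{-1}+u_*\big).\tag{7}$$
The lower bound holds because $p_i=z/X_i\ge z/(2B)$. In early rounds $mz/B\ge1/3$, so the upper bound is trivial. In other rounds, average Lemma A.4(2) under $p$. Then use $B\le6S$ and $K/B\le\kappa+1/B\le\kappa+2/\Lambda$.

Since $B_{t+1}/B_t=1+\alpha z_t(\kappa+\omega_t)/B_t$ and $z_t\le2B_t$,
$$\sum_{t\le T}\frac{mz_t}{B_t}\asymp\frac m\alpha\log B_{T+1}.$$
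By (6), $\Lambda_T/2\le B_{T+1}\le CT\Lambda_T$. Also $\sum_{t\le T}\Lambda_t^{-1}\le CT_0$. Summing (7) gives the upper bound.

If $S_{T+1}\le1/4$, all rounds are early and $r_t\ge c$ throughout. Otherwise $B_{T+1}\ge\max\{5/4,\Lambda_T/2\}$, so $\log B_{T+1}\ge c(1+\alpha\kappa T/m)$. This gives the lower bound. ∎

### A.4 Constant coefficient: noise decides the race

In this section assume also that $\alpha\ge(m/T)^{2/3}$. Then $m\sqrt\alpha\ge T^{1/9}$, so $u_*$ and $L^2/m$ are both below $\sqrt\alpha$. For $t\le T_0$ we have $\Lambda_t\le e$, and hence $z_t\le e/m$.

We first show that the signal $S_t\Delta_i$ in (4) stops growing.

**Lemma A.6 (The signal is bounded).** There is a constant $C_4$ such that, with probability $1-o(1)$, $\mathcal A$ holds and $B_t\le C_4$ for all $t\le T_0$.

*Proof.* With probability at least $1-GT^{-2}$, no arm is ever sampled while its probability is below $T^{-4}$. Work on this event and on $\mathcal A$.

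Call an arm *far* if $\Delta_i\ge48\delta$, and *near* otherwise. By (5), at most $C\delta m$ arms are near. Every far arm satisfies
$$X_i\ge B\Delta_i/24\ge1/T.$$
This is clear in early rounds, and follows from Lemma A.4(2) and $B\le6S$ in the others. Summing (5) over dyadic scales gives $\sum_{\rm far}\log(1/\Delta_i)\le Cm$. Therefore
$$\sum_{\rm far}\log X_i\ge\frac m2\log B-Cm.$$

Let $\Phi_t=\sum_{\rm near}\log X_{i,t}$, so $\Phi_1=0$. The advantages sum to zero and $\xi_i'\le0$. So $\Phi$ can decrease only in a round where some far arm $j$ is sampled. In such a round, every arm has $X_{i,t}\ge z_t=p_jX_j\ge T^{-5}$. It follows that $\Phi_{t+1}\ge-CL\delta m\ge-m$, since $\alpha\le L^{-4}$. By induction, $\Phi_t\ge-m$ for all $t$.

Finally, $\sum_i\log X_{i,t}=m\log\Lambda_t\le m$. Combining the three bounds gives $\log B_t\le C$. ∎

**Lemma A.7 (The best arms lose).** Fix $\gamma\in(0,1/10)$ and let $\mathcal I=\{i:\Delta_i\le\sqrt\alpha\,T^{-\gamma}\}$. With probability $1-o(1)$,
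$$\sum_{i\in\mathcal I}p_{i,t}\le CT^{-\gamma}\quad\text{for all }t\le T_0.$$
The $o(1)$ is uniform in $m$, $\alpha$, $\kappa$ and the instance satisfying (5).

*Proof.* Let $\mathcal J=\{i:\Delta_i\le\sqrt\alpha\}$ and $n=|\mathcal J|$. By (5),
$$n\asymp m\sqrt\alpha,\qquad\log n\asymp L,\qquad|\mathcal I|\le CnT^{-\gamma}\le n^{1-\gamma/2}.$$
Stop all processes at $\lfloor T_0\rfloor$, or earlier if accuracy fails or $B_t>C_4$. By Lemma A.6, earlier stopping has probability $o(1)$. For the stopped processes, $X_i\le C$ and $\sum_tw_t\le C$.

*Step 1: the arms in $\mathcal J$ have nearly equal variances.* Let $\nu_t=\mathbb E_t[\hat A_1^2\mid R_1=1]/G$. An arm $i\in\mathcal J$ fails with probability $O(\sqrt\alpha)$, and it appears twice in a group with probability $O(p_i^2)$. Hence
$$\mathbb E_t\xi_i^2=\alpha^2p_i\big(\nu_t+O(\sqrt\alpha+p_i)\big).$$
Moreover, $(e^{-\xi_i}-1)^2=(1+O(\alpha))\xi_i^2$ and $\mathbb E_t[e^{-\xi_i}-1]=O(\alpha p_i)$. Using $p_iX_i\le e/m$ and $|X_i-X_*|\le C\delta$, we obtain
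$$\operatorname{Var}_t(X_{i,t+1})=\alpha w_t\big(\nu_tX_{*,t}+O(\delta)\big).$$
The conditional variances of $M_i$ up to time $t$ thus sum to $\alpha(v_t+O(\delta))$, where
$$v_t=\sum_{s<t}w_s\nu_sX_{*,s}\le C.$$
In early rounds, $X_*\ge1/2$, and $\nu\ge cr\ge c$ by (7). So $v_t\ge c$ in every round that is not early.

*Step 2: upper bounds on the largest fluctuation.* Put $U_{i,t}=-M_{i,t}/\sqrt{\alpha\log n}$. For fixed $x>0$ and $i\in\mathcal J$, define the mean-one martingale
$$E^x_{i,t}=\prod_{s<t}\frac{n^{x(U_{i,s+1}-U_{i,s})}}{\mathbb E_s\,n^{x(U_{i,s+1}-U_{i,s})}}.$$
The logarithm of each numerator is centered and is $O(\sqrt{\alpha L})=o(1)$. A second-order expansion and Step 1 give
$$E^x_{i,t}=n^{\,xU_{i,t}-x^2v_t/2+o(1)},\tag{8}$$
uniformly in $i$ and $t$.

Let $\mathcal S\subseteq\mathcal J$ have size at most $n^\sigma$, with $\sigma>0$ fixed. By the maximal inequality for nonnegative martingales, with probability at least $1-1/L$,
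$$\sum_{i\in\mathcal S}E^x_{i,t}\le Ln^\sigma\quad\text{for all }t.\tag{9}$$
On this event, $\max_{\mathcal S}U_{i,t}\le\sigma/x+xv_t/2+o(1)$. The infimum over $x$ is $\sqrt{2\sigma v_t}$. Finitely many values of $x$ approximate it to any fixed accuracy, uniformly in $v_t\in[0,C]$. So with probability $1-o(1)$, for all $t$,
$$\max_{\mathcal I}U_{i,t}\le\sqrt{(2-\gamma)v_t}+o(1),\qquad\max_{\mathcal J}U_{i,t}\le\sqrt{2v_t}+o(1).\tag{10}$$

*Step 3: the bound for $\mathcal J$ is attained.* We use a martingale form of the truncated second-moment argument familiar from the random energy model of Derrida (1981). Fix $x>0$ and $\zeta\in(0,1)$, and let $W_t=\frac1n\sum_{i\in\mathcal J}E^x_{i,t}$.

If arm $i$ is not sampled in round $t$, the factor multiplying $E^x_i$ takes a value known before the round. If it is sampled, the factor differs from that value by $O(\sqrt{\alpha L}\,X_i)$. At most $G$ arms are sampled, and arm $i$ is sampled with probability at most $Gp_i$. By Cauchy–Schwarz, with constants depending on $x$,
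$$\operatorname{Var}_t(W_{t+1})\le\frac C{n^2}\sum_{i\in\mathcal J}(E^x_{i,t})^2p_i\,\alpha LX_i^2\le CLw_tW_t\,\frac{\max_iE^x_{i,t}}n.$$
Stop $W$ when $W>2$ or $\max_iE_i^x>n^{1-\zeta^2/2}$. Its total variance is then $O(Ln^{-\zeta^2/2})=o(1)$. By Doob's inequality, the stopped process stays in $[1/2,3/2]$ with probability $1-o(1)$.

The rounds with $x\sqrt{v_t/2}\le1-\zeta$ form an initial segment. On that segment, (8) and (10) give
$$\max_iE^x_{i,t}\le n^{1-(1-x\sqrt{v_t/2})^2+o(1)}\le n^{1-\zeta^2/2}.$$
So with probability $1-o(1)$, neither stopping condition occurs there, and $W_t\ge1/2$ on the whole segment.

Now fix $x'\in(0,x)$. On the same segment, (8) and (9) give
$$\sum_{\mathcal J}n^{xU_{i,t}}\ge n^{1+x^2v_t/2-o(1)},\qquad\sum_{\mathcal J}n^{x'U_{i,t}}\le n^{1+x'^2v_t/2+o(1)}.$$
The ratio of these sums is at most $n^{(x-x')\max_{\mathcal J}U_{i,t}}$. Hence $\max_{\mathcal J}U_{i,t}\ge x'v_t-o(1)$.

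For $v_t\in[c,C]$, a finite grid contains $x'<x$ just below $(1-\zeta)\sqrt{2/v_t}$. Both $\zeta$ and the mesh can be taken arbitrarily small. So with probability $1-o(1)$, in every round that is not early,
$$\max_{\mathcal J}U_{i,t}\ge\sqrt{2v_t}-o(1).\tag{11}$$

*Step 4: conclusion.* By (10) and (11), each such round has an arm $j\in\mathcal J$ with $M_i-M_j\ge c\gamma\sqrt{\alpha L}$ for all $i\in\mathcal I$. Subtract (4) for $j$ from (4) for $i$. Since $X_j>0$, $S\le C$ and $D_j\le C\alpha$,
$$X_i\ge c\gamma\sqrt{\alpha L}-C\sqrt\alpha\ge\sqrt\alpha.$$
In early rounds, $X_i\ge1/2\ge\sqrt\alpha$ as well. Therefore
$$\sum_{i\in\mathcal I}p_i=\sum_{i\in\mathcal I}\frac z{X_i}\le\frac{e|\mathcal I|}{m\sqrt\alpha}\le CT^{-\gamma}.\qquad∎$$

### A.5 Proof of Theorem 5.2

For the upper bound, failure of (5) or of $\mathcal A$ contributes $O(1)$. In Lemma A.5, the last term is at most $CL^{3/2}\sqrt\alpha\,T/m$. If $T_0=T$, then $\sqrt\alpha\,T/m\le\sqrt\alpha\,T_0$. Otherwise, $m\ge T^{1/3}$ gives
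$$T/m\le\sqrt{mT}\le\kappa T+\sqrt\alpha\,T_0.$$
Together with $\mathrm{BR}_{T,m}\le T$, this proves the upper bound.

Lemma A.5 also gives $\mathrm{BR}_{T,m}\ge c\min\{T,m/\alpha+\kappa T\}$. If $\alpha<(m/T)^{2/3}$, then $\sqrt\alpha\,T_0\le m/\alpha$, and this is already of order $\mathcal R$. Otherwise Lemma A.7 shows that, with probability $1-o(1)$, $r_t\ge\frac12\sqrt\alpha\,T^{-\gamma}$ for all $t\le T_0$. So $\mathrm{BR}_{T,m}\ge cT^{-\gamma}\mathcal R$ in both cases. Since $\gamma$ can be taken arbitrarily small, the constant can be absorbed. ∎

### A.6 Proof of Theorem 5.3

Now $H$ is arbitrary and $d=0$. We track the ratio
$$Y_t=\frac{K_t}{mz_t},\qquad Y_1=1.$$
A lower bound on $Y$ will control the regret. An upper bound will control the sampled KL term.

Set
$$\omega_-=(\mu_0/2)^{H-1},\qquad\omega_+=2\sqrt G,\qquad\chi_0=\omega_+(4+3/\omega_-),\qquad b=c_1/L.$$
We first choose $\delta\le(\mu_0/12)^2$ small, and then $c_1\le1/(8\chi_0)$ small. The constants $C$ below depend on neither choice.

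Let $\tau$ be the first round in which, for some step, either $\delta$-accuracy fails or $Y_t\notin[1/(8\chi_0),8\chi_0]$.

*Step 1: the claim holds before $\tau$.* Let $t<\tau$. Lemma A.4(4), applied to the other steps, gives $\omega_s\ge\omega_-$ for $s\le t$. By (1) and the identity $\alpha K_s/m=w_sY_s$,
$$\frac{K_{s+1}}{\kappa_{s+1}}-\frac{K_s}{\kappa_s}\le w_s\frac{\kappa_s}{\kappa_{s+1}}+c_1w_sY_s\le3w_s.$$
Summing gives the upper bound in
$$\frac{S_t}{\omega_+}\le\frac{K_t}{\kappa_t}\le1+\frac{3S_t}{\omega_-}.\tag{12}$$
The lower bound holds because $\kappa$ is nonincreasing.

Lemma A.4(2) gives $S\Delta_i\le2X_i+K$. Combining this with $\Delta_i\le1\le K$ and (12), we get
$$B_i\le2(K+X_i),\qquad\Delta_i\le C\kappa\,(1+X_i/K).$$
Let $q=\sum_ip_i^2\ge1/m$. We have $\sum_ip_iX_i=K/Y$ and $\sum_ip_i^2X_i=K/(mY)\le qK/Y$. Therefore
$$r\le C\kappa,\quad\sum_ip_i^2\Delta_i\le C\kappa q,\quad\sum_ip_iB_i\le CK,\quad\sum_ip_i^2B_i\le CqK.\tag{13}$$
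These hold at every step, so $\rho_t\le C\kappa_t$. It remains to show that $\tau>T$ with high probability.

*Step 2: accuracy does not fail first.* For $t<\tau$, (12) gives $\ell_i=\kappa YX_i/K\le C(\kappa+\Delta_i)$. So (3) holds for both versions. By (1), $\alpha\le b$ and $\alpha u_*\le b\kappa_t$. Hence
$$\mathbb E_t\xi_i^2\le Cb\,\alpha p_i(\kappa_t+\Delta_i).\tag{14}$$
It follows that
$$\sum_{s\le t}X_{i,s}\mathbb E_s\xi_{i,s}^2\le Cb\sum_{s\le t}w_s(\kappa_s+\Delta_i)\le CbB_{i,t+1}.$$
Apply Lemma A.3 to each step. With probability at least $1-HT^{-3}$, we have $|N_{i,t}|\le C\sqrt{c_1}\,B_{i,t}\le\delta B_{i,t}$ for all steps, all $i$ and all $t\le\tau\wedge T$.

*Step 3: $Y$ has a restoring drift.* For $t<\tau$, let
$$\psi_t=\log\frac{Y_{t+1}}{Y_t}=\log\Big(1+\frac{\alpha\kappa}{mY}\Big)+\log\sum_ip_ie^{\xi_i}.$$
The last term lies between $\sum_ip_i\xi_i$ and $\sum_ip_i(\xi_i+\xi_i^2)$. By (13) and (14), $\sum_ip_i\mathbb E_t\xi_i^2\le Cb\alpha\kappa q$. Thus
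$$|\psi_t|\le C\alpha,\qquad\mathbb E_t\psi_t^2\le Cb\alpha\kappa q.\tag{15}$$
By (2),
$$\mathbb E_t\psi_t=\alpha\Big[\frac\kappa{mY}+\omega\sum_ip_i^2(r-\Delta_i)-\kappa q\Big]+O(b\alpha\kappa q).$$

Suppose $Y\ge2\chi_0$ or $Y\le1/(2\chi_0)$. By Lemma A.4(3), this forces $S>K/4\ge1/4$. Then (12) shows that
$$\chi:=\frac{\omega K}{\kappa S}\in[1/\chi_0,\chi_0].$$
From (4), $S(r-\Delta_i)=mz-X_i+N_i-\sum_jp_jN_j$. Multiply by $p_i^2$, sum over $i$, and use (13):
$$S\sum_ip_i^2(r-\Delta_i)=\frac KY\Big(q-\frac1m\Big)+O(\delta qK).$$
Substituting gives
$$\mathbb E_t\psi_t=\alpha\kappa q\Big[\frac{\bar\chi}Y-1+O(\delta+b)\Big],\qquad\bar\chi=\Big(1-\frac1{mq}\Big)\chi+\frac1{mq}.$$
The number $\bar\chi$ is a convex combination of $\chi$ and $1$, so it lies in $[1/\chi_0,\chi_0]$. For $\delta$ and $c_1$ small, we conclude that
$$\mathbb E_t\psi_t\le-\tfrac14\alpha\kappa q\ \text{ if }Y\ge2\chi_0,\qquad\mathbb E_t\psi_t\ge\tfrac14\alpha\kappa q\ \text{ if }Y\le\frac1{2\chi_0}.\tag{16}$$

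*Step 4: $Y$ stays in its window.* Let $\lambda=10L$, so that $\lambda b=10c_1$. For $c_1$ small, (15) gives $|\lambda\psi_t|\le1$. If $t<\tau$ and $Y_t\ge2\chi_0$, then (15) and (16) give
$$\mathbb E_te^{\lambda\psi_t}\le1+\lambda\mathbb E_t\psi_t+\lambda^2\mathbb E_t\psi_t^2\le1.$$
So $Y^\lambda$ is a supermartingale during each excursion above $2\chi_0$, stopped at $\tau$. Each excursion starts below $4\chi_0$. It therefore exceeds $8\chi_0$ with probability at most $2^{-\lambda}\le T^{-6}$. The same argument applies to $Y^{-\lambda}$ below $1/(2\chi_0)$.

A union bound over steps and starting times, together with Step 2, gives
$$\mathbb P(\tau\le T)\le HT^{-3}+2HT^{-5}\le T^{-2}.\qquad∎$$

### A.7 Proofs of Corollary 5.4 and Proposition 5.1

*Corollary 5.4.* By regularity,
$$\mathbb P\big(\max_i\mu_{h,i}<1-\varepsilon\big)\le e^{-c_0m\varepsilon^\beta}.\tag{17}$$
Combine this with Hoeffding's inequality and $m\ge L^2$. Outside an event of prior probability $O(1/T)$, we have $u_*\le C(L/m)^{1/\beta}$, and every step has average mean at least $\mu_0$.

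The schedule satisfies $\kappa_T\ge\frac12\min\{1,m/(\alpha T)\}$. So (1) holds for every $\alpha\le\alpha_0$, once the constant in $\alpha_0$ is small enough. Theorem 5.3 then gives
$$\mathrm{BR}_{T,m}\le C+C\sum_{t\le T}\kappa_t\le CmL/\alpha.$$
Substituting $\alpha=\alpha_0$ gives the two special cases. ∎

*Proposition 5.1.* Let $n=\lceil T^{\beta/(\beta+1)}\rceil$. List the options of step 1 in order of first use, with unused options last. An unused option's mean is independent of the history, so the listed means are i.i.d. from $\Gamma$.

With probability at least $1/2$, the first $n$ failure probabilities have sum at least $cn$ and minimum at least $cn^{-1/\beta}$. On this event,
$$\frac1G\sum_{t,g}\big(1-\mu(a_t^g)\big)\ge cn.$$
If the algorithm uses at least $n$ options, this follows from the sum. Otherwise it follows from the minimum, since $Tn^{-1/\beta}\asymp n$.

Integrating (17) gives $\mathbb Eu_*\le Cm^{-1/\beta}$. Hence $\mathrm{BR}_{T,m}\ge cn-CTm^{-1/\beta}$, which is at least $cn/2$ when $m$ is a sufficiently large multiple of $n$. ∎
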